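\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label=(\roman*), ref=(\roman*)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Controlled Lagrangians and the heavenly equations]{The matching conditions for controlled Lagrangians and the general heavenly equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We determine which mechanical systems with constant inertia, constant input directions and analytic potential can be locally stabilized by a feedback that makes the closed loop variational with a definite energy. The degree of underactuation is arbitrary, and the new Lagrangian may be any smooth function of positions and velocities. We assume that the coupling between actuated and unactuated variables has constant rank, as it does for every linearly controllable system with one input. Such a feedback exists if and only if the potential satisfies an inequality at the equilibrium and solves the general heavenly equations, an integrable system from self-dual gravity.

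Solving these equations, we show that every controllable linearization with $n$ degrees of freedom, $m<n/2$ inputs and coupling of rank $m$ is shared by a family of such systems depending on $n-2m$ functions of $2m+1$ variables. For $n=4$, $m=1$ and three unstable unactuated modes, each system of our class that admits such a feedback carries a self-dual Ricci-flat metric of signature $(2,2)$, and every analytic germ of such a metric occurs. For arbitrary inertia and integrable inputs, the same equations govern the mechanical controlled Lagrangians with velocity-independent controls. As an application we find the exact limit of the method for a chain of inverted pendula.

\vspace{3mm}

\textbf{Keywords:} controlled Lagrangians, Helmholtz conditions, matching conditions, heavenly equations

\vspace{3mm}

\textbf{2020 Mathematics Subject Classification:} 70Q05, 49N45, 93D15, 53C26, 37K10
\end{abstract}

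\section{Introduction}

An underactuated mechanical system can sometimes be stabilized by a feedback after which the motion is again described by Euler-Lagrange equations, now for a Lagrangian whose energy has a minimum at the desired equilibrium. This is the method of controlled Lagrangians \cite{BLM,BCLM}. The basic question about the method is its scope: which systems admit such a feedback?

Farr\'e Puiggal\'i and Bloch \cite{FB} approached the method through the Helmholtz conditions, see also \cite{FM}. They prescribed the form of the new kinetic energy and left the new potential free. In this way they recovered the conditions of \cite{BLM} and found, for one degree of underactuation, a further solution whose control does not involve the velocities. Since the Helmholtz conditions are necessary as well as sufficient, one may hope that they describe the scope of the method exactly, with no ansatz at all. We show that they do so for systems with constant inertia, and that the resulting condition on the potential is an integrable system known from general relativity.

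We begin by recalling the three sets of equations involved, and then explain how they are connected. All our statements are local.

\subsection{Controlled Lagrangians and matching conditions}

Let $L=\frac12 g(\dot q,\dot q)-V(q)$ be a Lagrangian with $n$ degrees of freedom, and consider the control system
\begin{equation}\label{system}
\frac{d}{dt}\frac{\partial L}{\partial\dot q^i}-\frac{\partial L}{\partial q^i}=u_a\frac{\partial\theta^a}{\partial q^i}\,,
\end{equation}
where $\theta^1,\dots,\theta^m$ are independent functions of $q$. The degree of underactuation is $k=n-m$.

A \textbf{controlled Lagrangian} is a smooth regular Lagrangian $\hat L(q,\dot q)$ whose Euler-Lagrange equations are equivalent to \eqref{system} for some smooth feedback $u(q,\dot q)$. It is \textbf{mechanical} if $\hat L=\frac12\hat g(\dot q,\dot q)-\hat V(q)$. It is \textbf{stabilizing} if its energy $\dot q^i\,\partial\hat L/\partial\dot q^i-\hat L$ has a nondegenerate minimum at $q=\dot q=0$.

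For mechanical $\hat L$ the matching conditions reduce to the linear $\lambda$-equations of Auckly, Kapitanski and White \cite{AKW}. They have been analyzed in detail for $k=1$ \cite{AK,Gh} and for linear systems \cite{Ze}. For $k\ge2$ they are overdetermined. Compatibility conditions appear in \cite{AK,GLM}, and \cite{AK} contains an example with only trivial solutions. Once the new kinetic energy is chosen, there is an integrability test for the new potential \cite{Le,GSZ}. We know of no earlier description, for $k\geq2$, of the set of nonlinear potentials that pass these tests for some choice of kinetic energy. These works also do not exclude controlled Lagrangians that are not mechanical.

Some versions of energy shaping allow the closed loop to contain additional gyroscopic forces that do not come from $\hat L$, see \cite{Ch}, and \cite{NCL} for sufficient conditions when $k=2$. That is a weaker requirement, and our negative results do not concern it.

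\subsection{The Helmholtz conditions}

Suppose that $\ddot q=f(q,\dot q)$ is equivalent to the Euler-Lagrange equations of a regular Lagrangian $\hat L$, and let $\lambda(q,\dot q)$ be the inverse of the Hessian of $\hat L$ in the velocities. Put
\[
\Gamma=\dot q^i\frac{\partial}{\partial q^i}+f^i\frac{\partial}{\partial\dot q^i}\,,\qquad
\Theta=-\frac12\frac{\partial f}{\partial\dot q}\,,\qquad
\Phi=-\frac{\partial f}{\partial q}-\Gamma(\Theta)-\Theta^2\,.
\]
We will use two of the Helmholtz conditions of Douglas \cite{Do}, see also \cite[Section 1.2]{FB}. Written for the inverse multiplier $\lambda$, they are
\begin{equation}\label{helm}
\Gamma(\lambda)=-\Theta\lambda-\lambda\Theta^T\,,\qquad \Phi\lambda=(\Phi\lambda)^T\,.
\end{equation}

\subsection{The general heavenly equations}

Let $S$ be a constant symmetric $n\times n$ matrix, and write $d_SU=dU\circ S$ for a function $U$ on $\R^n$. In orthonormal coordinates with $S=\diag(c_1,\dots,c_n)$ we have
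\[
dd_SU=\sum_{i<j}(c_j-c_i)\,U_{ij}\,dq^i\wedge dq^j\,,
\]
where the subscripts on $U$ are partial derivatives. The \textbf{general heavenly equations} require this two-form to have rank at most $2r$:
\begin{equation}\label{heavenly}
(dd_SU)^{r+1}=0\,.
\end{equation}
The first nontrivial case is $n=4$, $r=1$, where \eqref{heavenly} is the single equation
\[
(c_1-c_2)(c_3-c_4)U_{12}U_{34}+(c_1-c_3)(c_4-c_2)U_{13}U_{24}+(c_1-c_4)(c_2-c_3)U_{14}U_{23}=0\,.
\]
It was found by Schief \cite{Sc} and by Doubrov and Ferapontov \cite{DF}. Like the equations of Pleba\'nski \cite{Pl}, it is a form of the self-dual vacuum Einstein equations \cite{Sc,MS,KSS}. The higher-dimensional systems \eqref{heavenly} and their integrability are studied in \cite{Bo,KS,FK}. To our knowledge they have not been connected with feedback control before.

\subsection{The relationship between matching conditions and heavenly equations}

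In Section \ref{sec:constant} we consider systems with constant inertia, constant input directions, analytic potential, and coupling of constant rank $r$. Our main result, Theorem \ref{main}, says that such a system has a stabilizing controlled Lagrangian, of any form, exactly when its potential solves \eqref{heavenly} for a suitable $S$ and satisfies an inequality at the equilibrium. The test is linear in one constant matrix, and it produces a mechanical controlled Lagrangian. Under linear controllability it is always passed if $k\le r+1$, and this bound is sharp.

In Section \ref{sec:general} we solve \eqref{heavenly} and parametrize the systems that pass the test, for a controllable linearization and $r=m<k$. In Section \ref{sec:four} we take $n=4$, $m=1$ and three unstable unactuated modes. The stabilizable systems then carry self-dual Ricci-flat metrics, and all analytic ones of signature $(2,2)$ appear.

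Section \ref{sec:variable} treats mechanical controlled Lagrangians in two other settings, where it is the new potential that solves \eqref{heavenly}. The first is that of arbitrary inertia with velocity-independent controls, which is the kind of control found in \cite{FB}. The second is that of flat inertia with inputs satisfying a nondegeneracy condition and arbitrary feedback. Section \ref{sec:examples} contains two examples, and Appendix \ref{appendix} contains a convergence proof.

\section{Arbitrary dimension with constant inertia}\label{sec:constant}

Assume that $g$ is constant and that the $\theta^a$ are linear. After linear changes of coordinates and of controls, \eqref{system} becomes
\begin{equation}\label{xy}
\ddot x=-V_x(x,y)\,,\qquad \ddot y=-V_y(x,y)+u\,,\qquad q=(x,y)\in\R^k\times\R^m\,.
\end{equation}
We assume $V(0)=0$ and $dV(0)=0$, since a term linear in $y$ can be absorbed into $u$. We call the $k\times m$ matrix $V_{xy}$ the \textbf{coupling}, and we write
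\[
H=V_{xx}(0)\,,\qquad B=V_{xy}(0)\,,\qquad K(q)=\ker V_{xy}(q)^T\subset\R^k\,.
\]
The linearization of \eqref{xy} is controllable if and only if the pair $(H,B)$ is controllable, that is, if and only if $K(0)$ contains no eigenvector of $H$. The coupling has constant rank near $0$ whenever $B$ has maximal rank, and in particular when $m=1$ and the linearization is controllable.

\begin{thm}\label{main}
Let $V$ be analytic, and let $V_{xy}$ have constant rank $r$ near $0$. The following are equivalent.
\begin{enumerate}
\item\label{m1} The system \eqref{xy} has a stabilizing controlled Lagrangian.
\item\label{m2} There is a constant symmetric positive-definite $k\times k$ matrix $\sigma$ such that, with $S=\diag(\sigma^{-1},0)$,
\begin{align}
&(dd_SV)^{r+1}=0\quad\text{near }0\,,\tag{H1}\label{H1}\\
&\eta^TH\sigma\eta>0\quad\text{for all nonzero }\eta\in K(0)\,.\tag{H2}\label{H2}
\end{align}
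\item\label{m3} In some analytic coordinates $(x,z)$, the system \eqref{xy} has an analytic stabilizing controlled Lagrangian of the form
\begin{equation}\label{Lhat}
\hat L=\tfrac12\dot x^T\sigma^{-1}\dot x+\tfrac12|\dot z|^2-\hat V(x,z)\,.
\end{equation}
\end{enumerate}
Condition \eqref{H1} is equivalent to the following condition, which is linear in $\sigma$:
\begin{equation}\label{H1lin}
\eta^TV_{xx}(q)\,\sigma\eta'=\eta'^TV_{xx}(q)\,\sigma\eta\qquad\text{for all $q$ near $0$ and all }\eta,\eta'\in K(q)\,.
\end{equation}
If these statements hold and the linearization is controllable, then adding damping to the $z$-equation makes the origin exponentially stable.
\end{thm}

For a general $\hat L$, the Helmholtz conditions only give a matrix $\sigma(q,\dot q)$ of first integrals in place of the constant $\sigma$. We remove this dependence by restricting to a complex invariant manifold, constructed by Poincar\'e's formal method, which lies over the whole configuration space.

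\begin{lem}\label{graph}
Let $\hat L$ be a smooth Lagrangian whose energy has a nondegenerate minimum at $q=\dot q=0$. There is a formal series $v\in\mathbb{C}[[q]]^n$ with $v(0)=0$ such that the Taylor series of every smooth first integral $I$ satisfies $I(q,v(q))=I(0,0)$.
\end{lem}

\begin{proof}
Let $\hat g_0=\hat L_{\dot q\dot q}(0,0)$ and $\hat K=-\hat L_{qq}(0,0)$. The Hessian of the energy at the origin is $\diag(\hat K,\hat g_0)$, so both matrices are positive-definite. The linearized equations are
\begin{equation}\label{linEL}
\hat g_0\ddot q+J\dot q+\hat Kq=0\,,\qquad J^T=-J\,.
\end{equation}
The corresponding operator $\mathcal A$ on $\mathbb{C}^{2n}$ is real and invertible. It is skew-adjoint for the Hermitian product defined by $\diag(\hat K,\hat g_0)$. Hence it is diagonalizable, with eigenvalues $\pm i\nu_1,\dots,\pm i\nu_n$ and all $\nu_j>0$. Let $E^+$ be the sum of the eigenspaces of the $i\nu_j$.

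We claim that $E^+$ projects isomorphically onto the $q$-space. Let $\zeta=(0,\dot q)\in E^+$. Then $\mathcal A^{-1}\zeta$ has the form $(q',0)$, so it is orthogonal to $\zeta$. But $i\mathcal A^{-1}$ is positive-definite on $E^+$. Thus $\zeta=0$, and the claim follows because $\dim E^+=n$.

Take linear coordinates $(\zeta^+,\zeta^-)$ that diagonalize $\mathcal A$, with $E^+=\{\zeta^-=0\}$. We look for a formal invariant manifold $\zeta^-=\phi(\zeta^+)$ with $\phi$ of order at least two. In the invariance equation, the coefficient of the monomial $(\zeta^+)^\ell$ in $\phi_j$ is multiplied by $i(\ell\cdot\nu+\nu_j)\neq0$, and the other terms of that degree involve only coefficients of lower degree. So $\phi$ exists. By the claim, this manifold is a formal graph $\dot q=v(q)$.

The restriction of $I$ is annihilated by the restricted vector field, whose linear part multiplies $(\zeta^+)^\ell$ by $i\,\ell\cdot\nu$. This number is nonzero for $\ell\ne0$. Hence the restriction cannot have a lowest nonconstant term, and it is constant.
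\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\omega=dd_SV$. For vectors $X=(\sigma\eta,\zeta)$ and $X'=(\sigma\eta',\zeta')$ we have
\begin{equation}\label{omega}
\omega(X,X')=\eta'^T(V_{xx}\sigma\eta+V_{xy}\zeta)-\eta^T(V_{xx}\sigma\eta'+V_{xy}\zeta')\,.
\end{equation}
The terms containing $V_{xy}$ pair $K(q)^\perp$ nondegenerately with an $r$-dimensional space of vectors $\zeta$, and $\omega$ vanishes on the $y$-space. Row and column operations then give
\[
\rank\omega=2r+\rank\big(\omega|_{\sigma K(q)\times\{0\}}\big)\,.
\]
So \eqref{H1} is equivalent to \eqref{H1lin}, and when they hold $\omega$ has rank exactly $2r$.

\smallskip
\underline{\ref{m1} implies \ref{m2}}. Let $\sigma(q,\dot q)$ and $\mu(q,\dot q)$ be the $xx$ and $yx$ blocks of $\lambda$. The first $k$ components of $f$ are $-V_x$, whatever the feedback is. Hence the first $k$ rows of $\Theta$ vanish, and those of $\Phi$ are $(V_{xx},V_{xy})$. The $xx$ blocks of \eqref{helm} therefore say that
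\[
\Gamma(\sigma)=0\,,\qquad V_{xx}\sigma+V_{xy}\mu\ \text{ is symmetric}\,.
\]
Since the rank is constant, $K(q)$ has an analytic frame. For two members $\eta(q),\eta'(q)$ of this frame,
\[
\eta^TV_{xx}(q)\,\sigma(q,\dot q)\,\eta'-\eta'^TV_{xx}(q)\,\sigma(q,\dot q)\,\eta=0\,.
\]
Pass to Taylor series and substitute $\dot q=v(q)$. By Lemma \ref{graph}, this replaces $\sigma(q,\dot q)$ by the constant matrix $\sigma_0=\sigma(0,0)$. The left side becomes the Taylor series of an analytic function of $q$, which must then vanish. Thus $\sigma_0$ satisfies \eqref{H1lin}.

The matrix $\sigma_0$ is a diagonal block of $\hat g_0^{-1}$, so it is positive-definite. Comparing \eqref{linEL} with \eqref{xy}, the first $k$ rows of $\hat g_0^{-1}\hat K$ are $(H,B)$. Hence $H\sigma_0+B\mu(0,0)$ is the $xx$ block of the positive-definite matrix $\hat g_0^{-1}\hat K\hat g_0^{-1}$. Restricting it to $K(0)$ gives \eqref{H2}.

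\smallskip
\underline{\ref{m2} implies \ref{m3}}. There is a symmetric positive-definite matrix $P$ with $\eta^TP=\eta^TH\sigma$ for all $\eta\in K(0)$. Indeed, the prescribed block on $K(0)$ is symmetric and positive-definite, and the block on $K(0)^\perp$ may be taken as large as needed. The range of $P-H\sigma$ lies in $K(0)^\perp$, which is the range of $B$. So $P=H\sigma+B\mu$ for some constant matrix $\mu$. By \eqref{omega}, the subspace
\[
N=\{(\sigma\eta,\mu\eta):\eta\in\R^k\}
\]
is isotropic for $\omega(0)$.

The form $\omega$ is closed and has constant rank. By Darboux's theorem it has constant coefficients in some analytic chart, and we may take the chart to be tangent to the identity at $0$. The translates of $N$ in this chart are the level sets of an analytic submersion $z$ to $\R^m$. We have $z(0)=0$ and $\ker dz(0)=N$, and $\omega$ vanishes on each level set. Since $N$ is a graph over the $x$-space, $(x,z)$ is a coordinate system.

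On each level set of $z$ the form $d_SV=(\sigma^{-1}V_x)^Tdx$ is closed. So there is an analytic function $W(x,z)$ with $W(0,z)=0$ and
\[
W_x(x,z)=\sigma^{-1}V_x\big(x,y(x,z)\big)\,.
\]
At the origin $y_x=\mu\sigma^{-1}$, and therefore
\begin{equation}\label{HessW}
dW=0\,,\qquad W_{xx}=\sigma^{-1}(H+B\mu\sigma^{-1})=\sigma^{-1}P\sigma^{-1}\,,\qquad W_{xz}=\sigma^{-1}B\,y_z\,.
\end{equation}
For large $\kappa$, the function $\hat V=W+\frac\kappa2|z|^2$ has a nondegenerate minimum at $0$. The Euler-Lagrange equations of \eqref{Lhat} are
\[
\ddot x=-V_x\,,\qquad \ddot z=-W_z-\kappa z\,.
\]
The first is the unactuated equation in \eqref{xy}. The second is imposed by a unique feedback, because $\partial z/\partial y$ is invertible. This proves \ref{m3}, and \ref{m3} clearly implies \ref{m1}.

\smallskip
\underline{Damping}. Add $-\delta\dot z$, with $\delta>0$, to the right side of the $z$-equation. By the energy identity, an eigenvalue of the new linearization has negative real part unless its mode has $z=0$. Such a mode is $x=e^{i\nu t}\xi$, with $W_{xx}\xi=\nu^2\sigma^{-1}\xi$ and $W_{xz}^T\xi=0$. Put $\eta=\sigma^{-1}\xi$. By \eqref{HessW} and the symmetry of $W_{xx}$, we get $B^T\eta=0$ and $H\eta=\nu^2\eta$. This contradicts controllability.
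\end{proof}

\begin{remark}
Analyticity was needed only to deal with non-mechanical Lagrangians. If $\hat L$ is mechanical, then $\sigma$ is a first integral that depends only on $q$, so it is constant. Hence, for smooth $V$ with coupling of constant rank, \ref{m2} is equivalent to the existence of a smooth mechanical stabilizing controlled Lagrangian.
\end{remark}

Let $\cC=\cC(H,B)$ be the set of symmetric positive-definite $\sigma$ for which the bilinear form $\eta^TH\sigma\eta'$ is symmetric and positive-definite on $K(0)$. These are the matrices allowed by the linearization. The fact that $\cC$ is nonempty for controllable systems is a form of the known solvability of linear matching \cite{Ze}.

\begin{prop}\label{cone}
Let $(H,B)$ be controllable, and let $r=\rank B$.
\begin{enumerate}
\item\label{c1} The set $\cC$ is nonempty, and the matrices with simple spectrum are open and dense in it.
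\item\label{c2} If $m=1$ and $H$ is negative-definite, then every $\sigma\in\cC$ has simple spectrum and has no eigenvector in $K(0)$.
\item\label{c3} If $k\le r+1$, then every analytic potential with this linearization and with coupling of constant rank admits a stabilizing controlled Lagrangian.
\item\label{c4} Suppose that $k\ge r+2$ and that $H$ is not positive-definite on $K(0)$. Let $V_2$ be a quadratic potential with this linearization. Then $V_2+\epsilon|x|^4$ admits no stabilizing controlled Lagrangian for any $\epsilon\neq0$.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{c1} By pole placement there is a matrix $F$ with $H+BF=TDT^{-1}$, where $D$ is diagonal and positive. For $\sigma=TT^T$ we get $(H+BF)\sigma=TDT^T$, so $\sigma\in\cC$. Now let $\sigma\in\cC$ be arbitrary, and let $\sigma'$ be a symmetric matrix with simple spectrum that commutes with $H$. Then $\sigma+t\sigma'\in\cC$ for small $t$, and the discriminant of its characteristic polynomial is a nonzero polynomial in $t$.

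\ref{c2} An eigenvector of $\sigma$ in $K(0)$ would violate \eqref{H2}. A multiple eigenspace would meet the hyperplane $K(0)$.

\ref{c3} Here $\dim K(q)\le1$, so \eqref{H1lin} is void and any $\sigma\in\cC$ will do.

\ref{c4} Here $K(q)=K(0)$ and $V_{xx}=H+4\epsilon|x|^2I+8\epsilon xx^T$. So \eqref{H1lin} implies
\[
(x^T\eta)(x^T\sigma\eta')=(x^T\eta')(x^T\sigma\eta)\qquad\text{for all $x$ and all }\eta,\eta'\in K(0)\,.
\]
Since $\dim K(0)\ge2$, unique factorization shows that $\sigma$ acts on $K(0)$ as a scalar. Then \eqref{H2} says that $H$ is positive-definite on $K(0)$, contrary to assumption.
\end{proof}

\section{All stabilizable systems with a given linearization}\label{sec:general}

For $n>2r+2$ the equations \eqref{heavenly} are overdetermined. Their compatibility is known when the $c_i$ are distinct, see \cite{Bo,KS}. In \eqref{H1} the constants are repeated as soon as $m>1$, and we need actual germs of solutions. We therefore prove an existence and uniqueness theorem that allows any multiplicities.

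Let $S=\diag(c_1,\dots,c_n)$ with $n>2m$. Split the coordinates as $q=(s,w)$, with $s\in\R^{2m}$. Divide the $w$-coordinates into groups $w_1,\dots,w_p$, putting two of them in the same group exactly when their constants $c_i$ are equal. Let $\Sigma_j$ be the subspace with coordinates $(s,w_j)$, on which the other groups vanish.

\begin{thm}\label{goursat}
For $j=1,\dots,p$, let $U_j$ be an analytic germ on $\Sigma_j$ with $(dd_SU_j)^{m+1}=0$. Assume that the $U_j$ agree on $\{w=0\}$, and that $dd_SU_j(0)$ is nondegenerate on the $s$-space. Then there is a unique analytic germ $U$ on $\R^n$ such that
\[
(dd_SU)^{m+1}=0\,,\qquad U|_{\Sigma_j}=U_j\quad\text{for all }j\,.
\]
\end{thm}

When the group $w_j$ is a single variable, $\Sigma_j$ has dimension $2m+1$ and the equation on $U_j$ is void.

\begin{proof}
Let $\omega=dd_SU$. Its block $\omega_{ss}$ is invertible at $0$, so the equation says that the Schur complement
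\begin{equation}\label{schur}
R=\omega_{ww}-\omega_{ws}\,\omega_{ss}^{-1}\,\omega_{sw}
\end{equation}
vanishes. We regard $R$ as a two-form in the differentials $dw^i$. Extend $d_S$ to forms by $d_S=\sum_i c_i\,dq^i\wedge\partial_i$. Then $d_S^2=0$ and $dd_S=-d_Sd$, so that $d\omega=d_S\omega=0$.

\smallskip
\underline{Two identities}. For any $U$, the form $\omega'=\omega-R$ has rank $2m$. Its kernel is spanned by vector fields
\[
X_i=\partial/\partial w^i+(\text{a combination of the }\partial/\partial s^a)\,.
\]
Differentiating $\omega'(X_i,X_j)=0$ in any direction $Y$ gives $(\partial_Y\omega')(X_i,X_j)=0$. Hence $(\partial_Y\omega)(X_i,X_j)=Y(R_{ij})$. Evaluating $d\omega=0$ and $d_S\omega=0$ on $X_i,X_j,X_l$, we obtain
\begin{equation}\label{syz}
\sum_{\mathrm{cyclic}}X_l(R_{ij})=0\,,\qquad \sum_{\mathrm{cyclic}}(SX_l)(R_{ij})=0\,.
\end{equation}

\smallskip
\underline{The formal solution}. We work with power series in $w$ with coefficients in $\R[[s]]$. Call a monomial \textbf{pure} if it involves at most one of the groups $w_j$, and \textbf{mixed} otherwise. The data prescribe exactly the pure part of $U$.

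Suppose that $U$ has this pure part and that $R=O(|w|^e)$ for some $e\geq0$. Let $R^e$ be the part of $R$ whose coefficients have degree $e$ in $w$. Write $D$ and $D_S$ for the operators $d$ and $d_S$ taken in the variables $w$ only. The $s$-derivatives of $R$ are $O(|w|^e)$, so the terms of degree $e-1$ in \eqref{syz} give
\[
DR^e=0\,,\qquad D_SR^e=0\,.
\]
Decompose $R^e$ according to its degrees $(\ell_1,\dots,\ell_p)$ in the groups, counting differentials as well as variables. Both $D$ and $D_S$ preserve these degrees. The components with only one nonzero $\ell_j$ vanish, because $U_j$ solves the equation on $\Sigma_j$.

Let $\rho$ be any other component. After renumbering, $\ell_1\ell_2\ne0$. Let $c'\ne c''$ be the constants of these two groups, and let $\iota_1,\iota_2$ be the contractions with their Euler vector fields. Write $\{\cdot,\cdot\}$ for the anticommutator. On forms of this multidegree, Cartan's formula gives
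\[
\{D,\iota_1\}=\ell_1\,,\quad\{D,\iota_2\}=\ell_2\,,\quad\{D_S,\iota_1\}=c'\ell_1\,,\quad\{D_S,\iota_2\}=c''\ell_2\,.
\]
So there are linear combinations $h,h'$ of $\iota_1,\iota_2$ with
\[
\{D,h\}=1\,,\qquad\{D_S,h\}=0\,,\qquad\{D_S,h'\}=1\,.
\]
Then $\rho=Dh\rho$ and $D_Sh\rho=0$, and therefore $\rho=DD_S(h'h\rho)$. Summing over the components, we find $R^e=DD_S\varphi$, where $\varphi$ is a sum of mixed monomials of degree $e+2$ in $w$.

By \eqref{schur}, replacing $U$ by $U-\varphi$ changes $R$ by $-DD_S\varphi+O(|w|^{e+1})$. After this replacement $R=O(|w|^{e+1})$, and by induction we obtain a formal solution.

It is unique. Indeed, the lowest part $\varphi$ in $w$ of the difference of two solutions is a sum of mixed monomials with $DD_S\varphi=0$. Thus $\partial^2\varphi/\partial w^i\partial w^j=0$ whenever $w^i$ and $w^j$ lie in different groups, and so $\varphi=0$. Convergence is proved in Appendix \ref{appendix}.
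\end{proof}

We return to the system \eqref{xy}. Fix a quadratic potential $V_2$ with $(H,B)$ controllable and $\rank B=m<k$. For $\sigma\in\cC$, choose orthonormal coordinates $x$ that diagonalize $\sigma$, ordered so that the first $m$ rows of $B$ are independent. Put
\[
S=\diag(\sigma^{-1},0)\,,\qquad s=(x^1,\dots,x^m,y)\,,\qquad w=(x^{m+1},\dots,x^k)\,.
\]

\begin{cor}\label{classification}
The analytic potentials with quadratic part $V_2$ that admit a stabilizing controlled Lagrangian are exactly the germs given by Theorem \ref{goursat}, where $\sigma$ ranges over $\cC$ and the data have the same $2$-jets as the restrictions of $V_2$.

For $\sigma$ in an open dense subset of $\cC$, the data are $n-2m$ analytic functions of $2m+1$ variables,
\[
V^{(j)}(x^1,\dots,x^m,y,x^j)\,,\qquad j=m+1,\dots,k\,.
\]
They are arbitrary except that they have the prescribed $2$-jets and agree on $\{w=0\}$. If $m=1$ and $H$ is negative-definite, this holds for every $\sigma\in\cC$.
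\end{cor}

\begin{proof}
By Theorem \ref{main}, the potentials in question are those that satisfy \eqref{H1} for some $\sigma\in\cC$. The block $\omega_{ss}(0)$ is invertible, because its $yy$ part is zero and its $xy$ part is invertible. The restrictions of a solution to the $\Sigma_j$ are solutions.

Conversely, let $V$ be the extension of data with the stated $2$-jets. Its mixed quadratic coefficients are determined by $R(0)=0$, and $V_2$ satisfies this equation because $\sigma\in\cC$. So $V$ has quadratic part $V_2$. The last assertions follow from Proposition \ref{cone}.
\end{proof}

\begin{remark}
For $m=1$ the data are also explicit when $\sigma$ has multiple eigenvalues. If the group $w_j$ has the same constant as $x^1$, the equation on $\Sigma_j$ is void. Otherwise it says that the matrix $V_{sw_j}$, which has two rows, has rank at most one. This matrix is nonzero at $0$. If it vanished, $R(0)=0$ would make the $w_j$-space an $H$-invariant subspace of $K(0)$, against controllability. So, up to exchanging $s^1$ and $s^2$, the condition on $\Sigma_j$ is a Hamilton-Jacobi equation $V_{s^2}=\Psi(s,V_{s^1})$, in which $\Psi$ is arbitrary and $w_j$ is a parameter.
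\end{remark}

\section{Four degrees of freedom and one control}\label{sec:four}

We now take $n=4$ and $m=1$. We assume that $(H,B)$ is controllable and that $H$ is negative-definite, so that all three unactuated modes are unstable when $y$ is held fixed.

We will use the following standard fact \cite{Hi,Du}. On a four-manifold, three closed two-forms with
\begin{equation}\label{hs}
\Omega_1^2=-\Omega_2^2=-\Omega_3^2\neq0\,,\qquad \Omega_i\wedge\Omega_j=0\quad(i\ne j)
\end{equation}
determine a metric of signature $(2,2)$ for which they are parallel. This metric is Ricci-flat, and self-dual for one of the orientations. Locally, every self-dual Ricci-flat metric of signature $(2,2)$ arises in this way.

The passage between such metrics and the general heavenly equation, through the forms $\omega_j$ below, is known \cite{Sc,MS,KSS}. Two points are specific to the control problem. Instability forces the metric to be nondegenerate, and the linearization can be prescribed independently of the metric.

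\begin{thm}\label{gravity}
Let $n=4$, $m=1$, $H<0$, and let $(H,B)$ be controllable.
\begin{enumerate}
\item\label{g1} Suppose that $V$ is analytic and admits a stabilizing controlled Lagrangian. Let $\sigma$ be as in Theorem \ref{main}, and let $q^1,\dots,q^4=y$ be orthonormal coordinates that diagonalize $S$. Then the forms
\[
\omega_j=d\Big(\frac{\partial V}{\partial q^j}\Big)\wedge dq^j\qquad(\text{no summation})
\]
span, over the constants, the same space as a triple satisfying \eqref{hs} near $0$. Hence they define, up to a constant factor, a self-dual Ricci-flat metric of signature $(2,2)$ on the configuration space.
\item\label{g2} Fix a quadratic potential $V_2$ with this linearization, and fix $\sigma\in\cC$. Up to isometry and a constant factor, every analytic germ of a self-dual Ricci-flat metric of signature $(2,2)$ is obtained in this way from a potential with quadratic part $V_2$.
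\end{enumerate}
\end{thm}

\begin{proof}
\ref{g1} By Proposition \ref{cone}\ref{c2}, the constants $c_1,c_2,c_3,c_4=0$ are distinct, and the components $B_i=V_{i4}(0)$ of $B$ are nonzero. The forms $\omega_j$ are closed, and
\begin{equation}\label{four}
\omega_j^2=0\,,\qquad\sum_j\omega_j=0\,,\qquad\Big(\sum_jc_j\omega_j\Big)^2=0\,,
\end{equation}
the last equation being \eqref{H1}.

Put $\pi_{ij}=\omega_i\wedge\omega_j$. The first two equations give $\pi_{12}=\pi_{34}$, $\pi_{13}=\pi_{24}$, $\pi_{14}=\pi_{23}$ and $\pi_{12}+\pi_{13}+\pi_{14}=0$. The third becomes $e_2\pi_{12}+e_3\pi_{13}+e_4\pi_{14}=0$, where
\[
e_2=c_1c_2+c_3c_4\,,\qquad e_3=c_1c_3+c_2c_4\,,\qquad e_4=c_1c_4+c_2c_3
\]
are distinct. So there is a four-form $\nu$ with
\[
(\pi_{12},\pi_{13},\pi_{14})=(e_3-e_4,\,e_4-e_2,\,e_2-e_3)\,\nu\,.
\]
The matrix $(\pi_{ij})_{i,j\le3}$ is therefore $\nu$ times a constant symmetric matrix with zero diagonal and nonzero entries elsewhere. Such a matrix is nondegenerate and indefinite. If $\nu(0)\ne0$, a constant change of basis that depends only on the $c_j$ turns $\omega_1,\omega_2,\omega_3$ into a triple satisfying \eqref{hs}.

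Suppose that $\nu(0)=0$. Up to sign, the coefficients of $\pi_{12}$ and $\pi_{13}$ are $V_{13}V_{24}-V_{14}V_{23}$ and $V_{12}V_{34}-V_{14}V_{23}$. Hence $H_{12}B_3=H_{13}B_2=H_{23}B_1$. This means that $H=\Delta+tBB^T$, with $\Delta$ diagonal and $t\in\R$. By \eqref{H2}, the diagonal matrix $\Delta\sigma$ is positive-definite on the plane $K(0)$. So $\Delta$ has at least two positive entries. The span of the two corresponding axes contains a nonzero $\eta\in K(0)$, and then $\eta^TH\eta=\eta^T\Delta\eta>0$. This contradicts $H<0$.

\smallskip
\ref{g2} By \ref{g1}, the potential $V_2$ gives constant forms $\omega_j^0$ on $\R^4$ and a constant triple $\Omega_i^0$. Let $\Omega_i$ be a triple for the given metric.

The group $GL(4,\R)$ acts transitively on the constant triples that satisfy \eqref{hs}. Indeed, after a dilation and possibly a reflection, two such triples are orthonormal for the same wedge pairing, which has signature $(3,3)$. By Witt's theorem they are related by an element of $O(3,3)$. The stabilizer $O(2,1)$ of a triple meets all four components of $O(3,3)$, so this element can be taken in the identity component, which is the image of $SL(4,\R)$. We may thus identify the tangent space at the base point with $\R^4$ so that $\Omega_i(0)=\Omega^0_i$.

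Define $\omega_1,\dots,\omega_4$ from the $\Omega_i$ by the constant linear relations that express the $\omega_j^0$ through the $\Omega_i^0$. These forms are closed, have rank two, and satisfy \eqref{four}. By Darboux's theorem, $\omega_j=dp_j\wedge dq^j$ for analytic functions $p_j,q^j$ that vanish at the base point. After a unimodular linear change of each pair, their differentials at that point are those of $\partial V_2/\partial q^j$ and of the $j$-th coordinate of $\R^4$.

The $q^j$ are then local coordinates. Since $\sum_j\omega_j=0$, we have $\sum_jp_j\,dq^j=dV$ for a function $V$ with quadratic part $V_2$. It satisfies \eqref{H1} by \eqref{four}, and \eqref{H2} because $\sigma\in\cC$. By Theorem \ref{main} it admits a stabilizing controlled Lagrangian, and its forms $\omega_j$ are the given ones.
\end{proof}

\section{Variable inertia or variable inputs}\label{sec:variable}

In this section we return to the general system \eqref{system}, with smooth data, and consider only mechanical controlled Lagrangians. The roles of the two potentials are now exchanged: it is $\hat V$ that solves the heavenly equations.

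We begin with velocity-independent controls. The proof is elementary. Its point is that the systems which admit such controls are described by the equations solved in Theorem \ref{goursat}.

\begin{thm}\label{position}
Let $g$ and $\hat g$ be Riemannian metrics, and let $S=\hat g^{-1}g$. Then $\hat L=\frac12\hat g(\dot q,\dot q)-\hat V$ is a controlled Lagrangian for \eqref{system} with a control $u(q)$ if and only if $S$ is parallel and
\begin{equation}\label{dual}
dV=d_S\hat V+u_a\,d\theta^a\,.
\end{equation}
In that case $g$ is locally a product metric, $S$ is a constant multiple of the identity on each factor, and $(dd_S\hat V)^{m+1}=0$ in product coordinates.

Conversely, take a product metric $g$, such an $S$ with positive constants, and a function $\hat V$ for which $dd_S\hat V$ has rank exactly $2m$. Then locally there are functions $V$, $u_a$ and independent functions $\theta^a$ satisfying \eqref{dual}.
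\end{thm}

\begin{proof}
The two systems are
\[
\nabla_{\dot q}\dot q=g^{-1}(u_a\,d\theta^a-dV)\,,\qquad\hat\nabla_{\dot q}\dot q=-\hat g^{-1}d\hat V\,.
\]
They coincide exactly when the two Levi-Civita connections agree and \eqref{dual} holds. The connections agree exactly when $S$ is parallel. The eigenvalues of $S$ are then constant, and its eigenspaces are parallel and orthogonal. The local de Rham theorem gives the product structure.

Differentiating \eqref{dual} gives $dd_S\hat V=d\theta^a\wedge du_a$, which has rank at most $2m$. Conversely, Darboux's theorem puts a closed form of rank $2m$ in this shape. Then $d_S\hat V+u_a\,d\theta^a$ is closed, and this defines $V$.
\end{proof}

\begin{remark}
The solution $\tau=\mathrm{const}\cdot\sqrt{\det g}$ of \cite[Theorem 3.1]{FB}, with $n=2$, is of this kind. There $g$ depends only on the unactuated variable $x$, and $g_{22}$ is constant. The one-forms $\sqrt{\det g}\,dx$ and $g_{12}\,dx+g_{22}\,d\theta$ are closed, and both kinetic energies have constant coefficients in the coordinates they define. For $n=2$ the heavenly equations are void. For one control they first appear at $n=4$.
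\end{remark}

When the inertia is flat and the inputs are sufficiently nonlinear, velocity-dependent controls do not avoid the heavenly equations either. The hypothesis below is a type number condition, and the argument is modelled on the rigidity theory of submanifolds \cite{Al}. The hypothesis holds for a generic $2$-jet of $\theta$ when $k\ge2$ and $n\ge2m$.

\begin{thm}\label{flat}
Let $g$ be the Euclidean metric. Assume that there are vectors $\eta_1,\eta_2$, annihilated by all the $d\theta^a(0)$, such that the $2m$ covectors $\operatorname{Hess}\theta^a(0)(\eta_i,\cdot)$ are independent. Let $\hat L=\frac12\hat g(\dot q,\dot q)-\hat V$ be a mechanical controlled Lagrangian, for any feedback. Then, near $0$, equation \eqref{dual} holds for some constant symmetric matrix $S$ and some functions $u_a(q)$. In particular $(dd_S\hat V)^{m+1}=0$.
\end{thm}

\begin{proof}
Put $\xi_a=\operatorname{grad}\theta^a$ and $\lambda=\hat g^{-1}$. Matching says that the Christoffel symbols of $\hat g$ take values in the span of the $\xi_a$, and that $\lambda\operatorname{grad}\hat V-\operatorname{grad}V$ lies in this span. Since $\hat\nabla\lambda=0$, there are vector-valued one-forms $T^a$ with
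\[
d\lambda=\xi_a(T^a)^T+T^a\xi_a^T\,.
\]
For $\eta$ orthogonal to the $\xi_a$, put $\beta_a(\eta)=\eta^Td\xi_a$ and $T^a(\eta)=\eta^TT^a$. Evaluating $dd\lambda=0$ on $(\eta,\eta)$ gives $\beta_a(\eta)\wedge T^a(\eta)=0$.

Work at a point near $0$, and call a pair $(\eta,\eta')$ good if the $2m$ covectors $\beta_a(\eta)$, $\beta_a(\eta')$ are independent. Good pairs exist by hypothesis, and they form an open set. By Cartan's lemma, each member $\eta$ of a good pair satisfies $T^a(\eta)=\rho^{ab}(\eta)\beta_b(\eta)$, with $\rho(\eta)$ symmetric. If $(\eta,\eta')$ is good, so is $(\eta+\eta',\eta')$, and linearity gives $\rho(\eta)=\rho(\eta+\eta')=\rho(\eta')$. So $\rho(\eta)$ is constant on an open set of vectors $\eta$. By linearity, $T^a(\eta)=\rho^{ab}\beta_b(\eta)$ for all $\eta$, where $\rho$ is a symmetric matrix that depends smoothly on $q$.

Let $S=\lambda-\rho^{ab}\xi_a\xi_b^T$. Then $\eta^TdS=0$ for all $\eta$ orthogonal to the $\xi_a$. Since $S$ is symmetric, $dS=\gamma^{ab}\xi_a\xi_b^T$ for some one-forms $\gamma^{ab}$. From $\eta^TddS=0$ we get $\gamma^{ab}\wedge\beta_a(\eta)=0$. For a good pair, Cartan's lemma puts each $\gamma^{ab}$ in the span of the $\beta_c(\eta)$ and also in the span of the $\beta_c(\eta')$. Hence $\gamma^{ab}=0$, and $S$ is constant.

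Finally, $S\operatorname{grad}\hat V-\operatorname{grad}V$ lies in the span of the $\xi_a$. This is \eqref{dual}.
\end{proof}

\section{Examples}\label{sec:examples}

The first example uses the criterion to find the exact range of the method for a standard system. The second gives nonlinear systems, with any number of unstable modes and one control, for which the controlled Lagrangian is explicit.

\subsection{A chain of inverted pendula}

Consider $n$ identical inverted pendula on a common axis. Neighbours are joined by torsion springs, and a torque acts on the last pendulum. The Lagrangian is
\[
L=\frac12\sum_{j=1}^n\dot\phi_j^2-\gamma\sum_{j=1}^n\cos\phi_j-\frac\varkappa2\sum_{j=1}^{n-1}(\phi_{j+1}-\phi_j)^2\,,\qquad\gamma,\varkappa>0\,.
\]
Here $k=n-1$ and $B=-\varkappa e_k$. Moreover $H=\varkappa\Delta-\gamma I$, where $\Delta$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. The upright position is linearly controllable for all values of the parameters.

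\begin{prop}
For $n=2$ and $n=3$ the chain always has a stabilizing controlled Lagrangian. For $n\ge4$ it has one if and only if
\[
\gamma<4\varkappa\,\sin^2\frac{\pi}{4n-10}\,.
\]
\end{prop}

\begin{proof}
The first statement is Proposition \ref{cone}\ref{c3}. Let $n\ge4$. The space $K(q)$ is spanned by $e_1,\dots,e_{k-1}$, and $V_{xx}=H+\gamma\diag(1-\cos\phi_j)$. Let $H'$ be the leading block of $H$ of size $k-2$.

Suppose that $\sigma$ satisfies \eqref{H1lin} and \eqref{H2}. The terms in $\cos\phi_j$ force $\sigma_{ij}=0$ for distinct $i,j\le k-1$. For $i,j\le k-2$ we then have $(H\sigma)_{ij}=H_{ij}\sigma_{jj}$. Symmetry gives $\sigma_{11}=\dots=\sigma_{k-2,k-2}$, and \eqref{H2} implies $H'>0$.

Conversely, let $H'>0$ and take the positive-definite matrix
\[
\sigma=I-t\,(e_{k-1}e_k^T+e_ke_{k-1}^T)+t^2e_ke_k^T\,.
\]
On $K(q)$ the form $V_{xx}\sigma$ equals $V_{xx}+\varkappa t\,e_{k-1}e_{k-1}^T$. This is symmetric, and at $q=0$ it is positive-definite for large $t$.

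By Theorem \ref{main}, the criterion is therefore $H'>0$. The leading block of $\Delta$ of size $n-3$ has the positive eigenvector with components $\cos\big((j-\frac12)\vartheta\big)$, where $\vartheta=\pi/(2n-5)$. Its least eigenvalue is thus $4\sin^2(\vartheta/2)$.
\end{proof}

In mechanical terms, the method works exactly when the potential has a nondegenerate minimum at the upright position once the last three pendula are clamped. Beyond this limit no Lagrangian, whatever its dependence on the velocities, gives a variational closed loop with definite energy.

\subsection{Explicit systems with many unstable modes}

Let $m=1$ and $y=q^n$. Take distinct positive constants $c_1,\dots,c_{n-1}$, and put $c_n=0$. Let $f_j,a_j,b_j$ be analytic functions of the single variable $q^j$ that vanish at $0$, with $f_j'(0)=0$. Put $a=\sum_ja_j$, $b=\sum_jb_j$, and
\[
V=\sum_jf_j+\sum_{i\ne j}\frac{a_ib_j}{c_i-c_j}\,,\qquad
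W=\sum_j\Big(c_jf_j+\int_0^{q^j}a_j\,db_j\Big)+\sum_{i\ne j}\frac{c_i\,a_ib_j}{c_i-c_j}\,.
\]
For $i\ne j$ we have $d_S(a_ib_j)+(c_i-c_j)\,a_i\,db_j=c_i\,d(a_ib_j)$. Summing these identities gives
\begin{equation}\label{explicit}
dW=d_SV+a\,db\,.
\end{equation}
So $dd_SV=-da\wedge db$, and $V$ solves the heavenly equations. If $b_n'(0)\ne0$, we can take $z=b$, and
\[
\hat L=\frac12\sum_{j<n}c_j(\dot q^j)^2+\frac12\dot b^2-W-\frac\kappa2b^2
\]
is a controlled Lagrangian. The feedback is the one that imposes $\ddot b=-a-\kappa b$.

Every controllable linearization with one input occurs in this family. To see this, let $V_2$ be the quadratic potential, and choose $\sigma\in\cC$ with simple spectrum. Let $N$ be the isotropic hyperplane from the proof of Theorem \ref{main}. The form $dd_SV_2$ has rank two and vanishes on $N$, so it equals $-\alpha\wedge\beta$ for constant covectors with $\ker\beta=N$. Take $da(0)=\alpha$ and $db(0)=\beta$, and let the $f_j''(0)$ be the diagonal entries of the Hessian of $V_2$. Then $V$ has quadratic part $V_2$, and $\hat L$ is stabilizing for large $\kappa$.

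The higher-order terms of the $3n$ functions remain free. For instance, the $a_j$ and $b_j$ can be multiples of $\sin q^j$, and the $f_j$ multiples of $\cos q^j-1$. Taking $H<0$, we obtain networks of nonlinearly coupled pendula with $n-1$ unstable unactuated modes, stabilized by a single torque.

Identity \eqref{explicit} can also be read as \eqref{dual}, when all $n$ constants are distinct and positive and $db\neq0$. It then says that the system with potential $W$ and input $db$ is matched by the velocity-independent control $u=a(q)$, with new potential $V$.

\section{Conclusions and future directions}

For analytic systems with constant inertia, constant input directions and coupling of constant rank, we have found the exact local scope of the method of controlled Lagrangians. Non-mechanical Lagrangians do not enlarge it, and the potentials it covers are solutions of an integrable system. For a controllable linearization this is no restriction when $k\le r+1$. For larger $k$ it is a real one, but when the coupling has rank $m$ an infinite-dimensional family of potentials remains for every such linearization.

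We have not treated curved inertia together with velocity-dependent controls, nor couplings whose rank drops at the equilibrium. It would be interesting to know whether the matching conditions remain integrable in those cases. The size of the basin of attraction is also left open. It is limited by the domain of the coordinates $(x,z)$, and the twistor description of heavenly potentials may help to determine that domain.

\appendix

\section{Convergence in Theorem \ref{goursat}}\label{appendix}

We use the classical method of majorants. We write $A\ll A'$ if each coefficient of the series $A'$ is at least the absolute value of the corresponding coefficient of $A$. The indices $a,b$ refer to $s$, and the indices $i,j,l$ refer to $w$.

Let $U$ be the formal solution. Let $U^0$ be the sum of its pure part, which converges by hypothesis, and its mixed monomials of total degree two. Then $Z=U-U^0$ contains only mixed monomials, of total degree at least three. For $w^i$ and $w^j$ in different groups, the equation $R_{ij}=0$ can be divided by $c_j-c_i$, and it takes the form
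\begin{equation}\label{Zeq}
Z_{ij}=G_{ij}(q,Z_{ab},Z_{al})\,.
\end{equation}
Here $G_{ij}$ is analytic near $0$, and $G_{ij}(0)=0$. Choose $C,C'>0$ such that every $G_{ij}$ is majorized by
\[
\mathcal G(t)=\frac{Ct}{1-C't}\,,
\]
where $t$ is the sum of all the arguments of $G_{ij}$.

Let $M$ be the number of arguments $Z_{ab},Z_{al}$, and fix $\epsilon\in(0,1)$ with $CM\epsilon<1$. By the implicit function theorem, the equation
\[
\psi=\mathcal G(\tau/\epsilon+M\epsilon\psi)
\]
has an analytic solution $\psi(\tau)$ with $\psi(0)=0$. Its coefficients are nonnegative, because the equation expresses $(1-CM\epsilon)\psi$ as $C\tau/\epsilon$ plus nonlinear terms in $(\tau,\psi)$ with nonnegative coefficients.

Define $\chi$ by $\chi''=\psi$ and $\chi(0)=\chi'(0)=0$. Put
\[
\tau=\epsilon\sum_as^a+\sum_lw^l\,,\qquad \mathcal Z=\chi(\tau)\,.
\]
The sum of the coordinates is majorized by $\tau/\epsilon$. Also $\mathcal Z_{ab},\mathcal Z_{al}\ll\epsilon\psi(\tau)$ and $\mathcal Z_{ij}=\psi(\tau)$. Therefore $\mathcal G$, evaluated at the sum of the coordinates and of the $\mathcal Z_{ab},\mathcal Z_{al}$, is majorized by $\mathcal Z_{ij}$.

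We show that $Z\ll\mathcal Z$ by induction on the degree in $w$. In degrees $0$ and $1$ the series $Z$ has no terms. Suppose that the estimate holds in degrees at most $e+1$. The terms of degree $e$ on the right of \eqref{Zeq} involve only those terms of $Z$. Hence $Z_{ij}\ll\mathcal Z_{ij}$ in degree $e$, for all $w^i,w^j$ in different groups. Every mixed monomial of degree $e+2$ is divisible by such a product $w^iw^j$, so the estimate holds in degree $e+2$.

Since $\mathcal Z$ converges, so does $U$. \qed

\begin{thebibliography}{99}

\bibitem{Al} C.~B. Allendoerfer, Rigidity for spaces of class greater than one, \emph{Amer. J. Math.} 61 (1939), 633--644.

\bibitem{AK} D.~Auckly and L.~Kapitanski, On the $\lambda$-equations for matching control laws, \emph{SIAM J. Control Optim.} 41 (2002), 1372--1388.

\bibitem{AKW} D.~Auckly, L.~Kapitanski and W.~White, Control of nonlinear underactuated systems, \emph{Comm. Pure Appl. Math.} 53 (2000), 354--369.

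\bibitem{BCLM} A.~M. Bloch, D.~E. Chang, N.~E. Leonard and J.~E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems II: Potential shaping, \emph{IEEE Trans. Automat. Control} 46 (2001), 1556--1571.

\bibitem{BLM} A.~M. Bloch, N.~E. Leonard and J.~E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems I: The first matching theorem, \emph{IEEE Trans. Automat. Control} 45 (2000), 2253--2270.

\bibitem{Bo} L.~V. Bogdanov, Doubrov-Ferapontov general heavenly equation and the hyper-K\"ahler hierarchy, arXiv:1412.7376.

\bibitem{Ch} D.~E. Chang, On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems, arXiv:1301.4285.

\bibitem{DF} B.~Doubrov and E.~V. Ferapontov, On the integrability of symplectic Monge-Amp\`ere equations, \emph{J. Geom. Phys.} 60 (2010), 1604--1616.

\bibitem{Do} J.~Douglas, Solution of the inverse problem of the calculus of variations, \emph{Trans. Amer. Math. Soc.} 50 (1941), 71--128.

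\bibitem{Du} M.~Dunajski, \emph{Solitons, Instantons and Twistors}, Oxford University Press, 2010.

\bibitem{FB} M.~Farr\'e Puiggal\'i and A.~M. Bloch, An extension to the theory of controlled Lagrangians using the Helmholtz conditions, arXiv:1711.06944.

\bibitem{FM} M.~Farr\'e Puiggal\'i and T.~Mestdag, The inverse problem of the calculus of variations and the stabilization of controlled Lagrangian systems, arXiv:1602.01673.

\bibitem{FK} E.~V. Ferapontov and B.~Kruglikov, Involutive scroll structures on solutions of 4D dispersionless integrable hierarchies, arXiv:2503.10897.

\bibitem{Gh} B.~Gharesifard, Stabilization of systems with one degree of underactuation with energy shaping, a geometric approach, arXiv:1002.2135.

\bibitem{GLM} B.~Gharesifard, A.~D. Lewis and A.-R. Mansouri, A geometric framework for stabilization by energy shaping: sufficient conditions for existence of solutions, \emph{Commun. Inf. Syst.} 8 (2008), 353--398.

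\bibitem{GSZ} S.~D. Grillo, L.~M. Salomone and M.~Zuccalli, Explicit solutions of the kinetic and potential matching conditions of the energy shaping method, arXiv:1810.00620.

\bibitem{Hi} N.~Hitchin, Hypersymplectic quotients, \emph{Acta Acad. Sci. Tauriensis} 124, supplement (1990), 169--180.

\bibitem{KS} B.~G. Konopelchenko and W.~K. Schief, On an integrable multi-dimensionally consistent $2n+2n$-dimensional heavenly-type equation, arXiv:1902.06045.

\bibitem{KSS} B.~G. Konopelchenko, W.~K. Schief and A.~Szereszewski, Self-dual Einstein spaces and the general heavenly equation. Eigenfunctions as coordinates, arXiv:2008.07261.

\bibitem{Le} A.~D. Lewis, Potential energy shaping after kinetic energy shaping, in \emph{Proc. 45th IEEE Conference on Decision and Control}, 2006.

\bibitem{MS} A.~A. Malykh and M.~B. Sheftel, General heavenly equation governs anti-self-dual gravity, arXiv:1011.2479.

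\bibitem{NCL} W.~M. Ng, D.~E. Chang and G.~Labahn, Energy shaping for systems with two degrees of underactuation and more than three degrees of freedom, \emph{SIAM J. Control Optim.} 51 (2013), 881--905.

\bibitem{Pl} J.~F. Pleba\'nski, Some solutions of complex Einstein equations, \emph{J. Math. Phys.} 16 (1975), 2395--2402.

\bibitem{Sc} W.~K. Schief, Self-dual Einstein spaces via a permutability theorem for the Tzitzeica equation, \emph{Phys. Lett. A} 223 (1996), 55--62.

\bibitem{Ze} D.~V. Zenkov, Matching and stabilization of linear mechanical systems, in \emph{Proc. 15th International Symposium on Mathematical Theory of Networks and Systems}, 2002.

\end{thebibliography}

\end{document}
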